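\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}{\frac{1}{n\hat n}\sum_{i,j}}
\newcommand{\LD}{L_{\mathcal D}}
\newcommand{\GH}{\Gamma_{\mathcal H}}
\newcommand{\GF}{\Gamma_{\mathcal F}}
\newcommand{\dVC}{d_{\mathrm{VC}}}

\title{Linearity of the Meta-Generalization Error:\\
A Simpler e-CMI Proof and a Corrected Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hellstr\"om and Durisi (2022) bounded the generalization error of meta learning, in one step, by the evaluated conditional mutual information (e-CMI) between four losses and three membership bits.
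We give an elementary proof of this theorem, with the same constant and in the same generality.
Once the bits are written as signs, the error is a linear function of them, and the bound follows from the Cauchy--Schwarz inequality and the entropy of a biased coin.
No change of measure, concentration inequality, or optimization is needed.
Their two-step bound follows in the same way.
Linearity also exposes an error in the rate $\sqrt{\mathcal C(\mathcal H)/(n\hat n)+\mathcal C(\mathcal F)/n}$ that they deduce for representation learning with $\hat n$ tasks and $n$ samples per task.
We show that this rate is false for unobserved tasks.
We prove that it holds for observed tasks, and that it holds for unobserved tasks after multiplication by an explicit factor that measures how much the tasks differ.
\end{abstract}

\section{Introduction}

A meta learner receives $n$ samples from each of $\hat n$ tasks and uses them to prepare a base learner for a task that neither has seen.
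Its generalization error is the difference between the test loss on the new task and the training loss on the old ones.
This error has two sources, since both the tasks and the samples within them are random.

The one-step square-root bound of Hellstr\"om and Durisi~\cite[Thm.~2]{HD} controls both sources with a single information measure.
We regard it as the main theorem of~\cite{HD}, since the rate announced in the abstract of that paper is deduced from it.
Our aims are i) to prove this theorem from as little as possible, and ii) to determine which rates follow from the argument.
When discussing rates, we consider predictors $f\circ h$, where $h\in\mathcal H$ is shared and $f\in\mathcal F$ depends on the task.
We write $\mathcal C(\cdot)$ for the complexity of a class and ignore logarithmic factors.

\paragraph{Classical rates for meta learning.}
The model of randomly drawn tasks is due to Baxter~\cite{Baxter}.
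Maurer, Pontil, and Romera-Paredes~\cite{MPR} bound the cost of learning $h$ by a term that is typically of order $1/\sqrt{n\hat n}$ on observed tasks and $1/\sqrt{\hat n}$ on new tasks.
They explain the difference by noting that $n$ is irrelevant if every task is a point mass.
Our counterexample makes their remark quantitative.
Tripuraneni, Jordan, and Jin~\cite{TJJ} transfer the faster rate to a new task, assuming a common representation and task diversity.

\paragraph{Proofs of information-theoretic bounds.}
The usual derivation, which goes back to~\cite{RZ,XR} and was adapted to supersamples in~\cite{SZ}, combines the Donsker--Varadhan formula with a sub-Gaussian estimate.
A second route passes through total variation and Pinsker's inequality~\cite{RBTS}.
Wang and Mao write the single-task error as one sign times a loss difference~\cite{WM23}, and they avoid the sub-Gaussian estimate by a choice of test function, at the price of a larger constant~\cite{WM24}.
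The arguments closest to ours are the following two.
Yueksel~\cite{Yueksel} uses the one-bit case of our Lemma~\ref{lem:signs}, under the name \emph{fair-bit inequality}, to bound the single-task error.
Impagliazzo, Moore, and Russell~\cite{IMR} prove Chang's inequality from subadditivity of entropy and the series for the binary entropy.
The entropy step in Lemma~\ref{lem:signs} is their argument, and we claim no novelty for that lemma.

\paragraph{Information-theoretic bounds for meta learning.}
Rezazadeh et al.~\cite{RJDS} introduced the meta-supersample and treated the two sources of error separately.
Chen, Shui, and Marchand~\cite{CSM} treated them jointly.
Both approaches were given an e-CMI form in~\cite{HD}.
Wen et al.~\cite{Wen} later obtained loss-difference versions for a modified supersample, where they pair the losses through the XOR of the membership bits.
Their framework also rests on the Donsker--Varadhan formula.

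\paragraph{Contributions.}
Our main observation is the identity~\eqref{eq:linear}, which we have not seen in earlier work: the task bit and the sample bits enter the error linearly, without any interaction.
In Section~\ref{sec:bounds}, we use it to obtain~\cite[Thm.~2]{HD} exactly as stated there, and we recover~\cite[Thm.~1]{HD} along the way.
In Section~\ref{sec:expr}, we turn to the rate announced in~\cite{HD}.
It cannot be proved as stated, because it is false.
We give a counterexample, locate the faulty step, and prove three valid replacements.
The binary KL and excess risk bounds of~\cite{HD} are outside our scope, and we prove no high-probability bounds.

\section{Problem Setup and Notation}\label{sec:setup}

We work in the setting of~\cite{RJDS,HD}.
The indices range over $i\in\{1,\dots,\hat n\}$, $j\in\{1,\dots,n\}$, and $k,l\in\{0,1\}$.
Tasks $\tau_{i,k}$ are drawn independently from a distribution $\mathcal D$.
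Given the tasks, the samples $Z^{i,k}_{j,l}$ are drawn independently from the in-task distributions $D_{\tau_{i,k}}$.
The array $Z$ of all these samples is the meta-supersample.

The membership bits $\hat S=(\hat S_i)$ and $S=(S^{i,k}_j)$ are independent fair bits, independent of $Z$.
In the $i$th task pair, task $\hat S_i$ is observed and task $K_i=1-\hat S_i$ is unobserved.
In the $j$th sample pair of task $(i,k)$, the sample with $l=S^{i,k}_j$ is used for training and the other for testing.
We write $S^i_j=(S^{i,0}_j,S^{i,1}_j)$.

The meta learner computes $U$ from the training samples of the observed tasks and a seed $\hat R$.
The base learner computes $W^{i,k}$ from $U$, the training samples of task $(i,k)$, and a seed $R_i$.
The seeds are independent of $(Z,\hat S,S)$, and we let $R=(R_i)$ and $W=(W^{i,k})$.
A loss function $\ell$ with values in $[0,1]$ gives the array $\lambda$ with entries $\lambda^{i,k}_{j,l}=\ell(W^{i,k},Z^{i,k}_{j,l})$.
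An omitted index ranges over all its values, so that $\lambda^{i,k}_j$ contains two losses and $\lambda^i_j$ contains four.

Let $a^{i,k}_j$ be the training loss and $b^{i,k}_j$ the test loss in the pair $\lambda^{i,k}_j$.
The meta-training loss $\hat L$, the meta-population loss $\LD$, the test loss $\bar L$ on observed tasks, and the training loss $\tilde L$ on unobserved tasks are
\begin{align*}
\hat L&=\avg\E\big[a^{i,\hat S_i}_j\big], & \LD&=\avg\E\big[b^{i,K_i}_j\big],\\
\bar L&=\avg\E\big[b^{i,\hat S_i}_j\big], & \tilde L&=\avg\E\big[a^{i,K_i}_j\big].
\end{align*}

We encode the bits as signs, $\sigma_i=(-1)^{\hat S_i}$ and $\eps^{i,k}_j=(-1)^{S^{i,k}_j}$, and we describe each pair of losses by its midpoint and half-difference:
\[
\mu^{i,k}_j=\tfrac12\big(\lambda^{i,k}_{j,1}+\lambda^{i,k}_{j,0}\big),\qquad
\delta^{i,k}_j=\tfrac12\big(\lambda^{i,k}_{j,1}-\lambda^{i,k}_{j,0}\big).
\]
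We also let $\Delta^i_j=\mu^{i,1}_j-\mu^{i,0}_j$. In this notation,
\begin{equation}\label{eq:midpoint}
a^{i,k}_j=\mu^{i,k}_j-\eps^{i,k}_j\delta^{i,k}_j,\qquad
b^{i,k}_j=\mu^{i,k}_j+\eps^{i,k}_j\delta^{i,k}_j.
\end{equation}

Finally, logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $H$ is Shannon entropy.
For a random variable $B$ with finitely many values and an arbitrary random variable $X$, the mutual information is $I(X;B)=H(B)-H(B\mid X)$.
The disintegrated mutual information $I^Y(X;B)$ is the same quantity under the conditional law given $Y$, and its mean is $I(X;B\mid Y)$.

\section{Square-Root Bounds for Meta Learning}\label{sec:bounds}

We state the two samplewise bounds of~\cite{HD} in Section~\ref{sec:samplewise} and derive a full-sample bound in Section~\ref{sec:full}.
All of them hold for arbitrary learners in the setting of Section~\ref{sec:setup}.
The proofs are in Appendix~\ref{app:proofs}.

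\subsection{Samplewise Bounds}\label{sec:samplewise}

The first bound passes from $\hat L$ to $\LD$ by way of $\tilde L$, so that each step involves one bit.

\begin{thm}[Two-step bound, {\cite[Thm.~1]{HD}}]\label{thm:two}
With $a^i_j=(a^{i,0}_j,a^{i,1}_j)$,
\[
|\LD-\hat L|\le
\avg\E\Big[\sqrt{2I^{Z,S^i_j}(a^i_j;\hat S_i)}\Big]
+\avg\E\Big[\sqrt{2I^{Z,\hat S_i}(\lambda^{i,K_i}_j;S^{i,K_i}_j)}\Big].
\]
\end{thm}

The main theorem compares $\hat L$ and $\LD$ directly, and involves three bits at a time.

\begin{thm}[One-step bound, {\cite[Thm.~2]{HD}}]\label{thm:one}
\[
|\LD-\hat L|\le\avg\E\Big[\sqrt{2I^{Z}(\lambda^i_j;\hat S_i,S^i_j)}\Big].
\]
\end{thm}

One might expect the error to contain products of signs, since the task bit decides which sample bit selects a training loss and which selects a test loss.
However, by~\eqref{eq:midpoint}, adding a test loss and subtracting a training loss contribute the same term $\eps\delta$.
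Hence,
\begin{equation}\label{eq:linear}
b^{i,K_i}_j-a^{i,\hat S_i}_j
=\sigma_i\Delta^i_j+\eps^{i,0}_j\delta^{i,0}_j+\eps^{i,1}_j\delta^{i,1}_j .
\end{equation}
The coefficients are functions of $\lambda^i_j$.
When taking expectations, we may therefore replace each sign by its conditional mean given $\lambda^i_j$.
A sign with mean $t$ has lost at least $t^2/2$ of its entropy, and the Cauchy--Schwarz inequality completes the proof.

To compare this with the earlier routes, note that both of them introduce an independent copy of the bits, show by symmetry that the error is centered under the resulting product measure, and then change measure.
In~\cite{HD}, the last step takes the Donsker--Varadhan formula, Hoeffding's lemma, and an optimization over a free parameter.
The route of~\cite{RBTS} takes the dual form of total variation and Pinsker's inequality, which is usually proved by data processing and an inequality in two variables.
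These proofs are also short if their tools are quoted, so the saving here lies in what has to be proved in total.
Linearity removes the product measure and the comparison of general distributions.
Of Pinsker's inequality, only the case of a single coin against a fair coin remains, and this is the first term of a series with nonnegative terms.

\subsection{A Full-Sample Bound}\label{sec:full}

When~\eqref{eq:linear} is averaged over $i$ and $j$, each sample sign appears once, while each task sign appears $n$ times.
The weight of the task signs is measured by
\[
v=\frac1{\hat n}\sum_i\E\bigg[\Big(\frac1n\sum_j\Delta^i_j\Big)^2\bigg]\in[0,1],
\]
the mean squared difference between the average losses of two paired tasks.

\begin{cor}[Full-sample bound]\label{cor:full}
\[
|\LD-\hat L|\le\sqrt{\frac{(1+2nv)\,I(\lambda;\hat S,S\mid Z)}{n\hat n}} .
\]
\end{cor}

By data processing, $\lambda$ may be replaced by $W$.
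The resulting bound is stated in~\cite[Cor.~2]{HD} with $2$ in place of $1+2nv$.
The derivation there bounds $\sum_{i,j}I(\lambda;\hat S_i,S^i_j\mid Z)$ by $I(\lambda;\hat S,S\mid Z)$, appealing to independence.
This step fails because the $n$ variables $(\hat S_i,S^i_j)$ with a given $i$ share the bit $\hat S_i$.
We show next that its conclusion fails as well.

\section{Expressiveness and Its Limits}\label{sec:expr}

We now specialize to representation learning.
The samples are pairs $(x,y)$.
The meta learner selects $h_U$ from a class $\mathcal H$ whose range has $N$ elements, and the base learner outputs $W^{i,k}=f^{i,k}\circ h_U$, with $f^{i,k}$ in a binary-valued class $\mathcal F$.
The loss depends only on the prediction and the label.

Let $\GH(m)$ and $\GF(m)$ be the logarithms of the largest number of distinct restrictions of $\mathcal H$ and $\mathcal F$ to $m$ points.
If $\mathcal H$ has Natarajan dimension $d_N\ge1$ and $\mathcal F$ has VC dimension $\dVC\ge1$, Sauer's lemma and its multiclass extension~\cite{HL} give, for $m\ge d_N$ and $m\ge\dVC$ respectively,
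\begin{equation}\label{eq:sauer}
\GH(m)\le d_N\log\bigg(\binom N2\frac{em}{d_N}\bigg),\qquad
\GF(m)\le\dVC\log\frac{em}{\dVC}.
\end{equation}
We need~\eqref{eq:sauer} only to compare our statements with those of~\cite{HD}.

\subsection{A Lower Bound}

The one-step rate of~\cite[Cor.~4]{HD} asserts that, if $2n\ge\dVC+1$ and $2\hat n\ge d_N+1$, then $|\LD-\hat L|$ is at most
\begin{equation}\label{eq:claimed}
\sqrt{\frac{2d_N\log\big(\binom N2\frac{4en\hat n}{d_N}\big)+4\hat n\dVC\log\frac{2en}{\dVC}}{n\hat n}} .
\end{equation}
For fixed classes and fixed $\hat n$, this tends to zero as $n\to\infty$. The error need not.

\begin{prop}[Counterexample]\label{prop:lower}
For every $d\ge1$, there are classes with $N=3$, $d_N=d$, and $\dVC=1$, a task distribution, and empirical risk minimizers for the zero-one loss such that, for all $\hat n\ge d$ and all $n\ge1$,
\[
\LD-\hat L\ge\frac14\sqrt{\frac d{\hat n}}
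\qquad\text{and}\qquad
I(W;\hat S,S\mid Z)\le d\log2 .
\]
If $d=\hat n=1$, then $\hat L=0$ and $\LD=1/2$.
\end{prop}

Letting $n\to\infty$ disproves~\cite[Cor.~2]{HD} and the bound~\eqref{eq:claimed}.
It also disproves~\cite[Cor.~5]{HD}, according to which $\LD\to0$ when $\hat L=0$.
The high-probability counterparts fail too, as we show in Remark~\ref{rem:tail}.
In contrast, Corollary~\ref{cor:full} gives $\sqrt{3d\log(2)/\hat n}$ on this example, which is correct up to a constant.
There is no conflict with~\cite{TJJ}, whose assumption of a common optimal representation does not hold in the example.

\subsection{Minimax Upper Bounds}

The next corollary gives three valid versions of the rate.
We call a base learner \emph{feature-based} if $f^{i,k}$ is determined by $R_i$ and the pairs $(h_U(x),y)$ formed from its training set.

\begin{cor}[Representation learning]\label{cor:rep}
For all learners,
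\begin{align}
|\LD-\hat L|&\le\sqrt{(1+2nv)\,\frac{\GH(4n\hat n)+2\hat n\GF(2n)}{n\hat n}},\label{eq:rep-v}\\
|\bar L-\hat L|&\le\sqrt{\frac{2\GH(2n\hat n)+2\hat n\GF(2n)}{n\hat n}}.\label{eq:rep-observed}
\end{align}
If the base learner is feature-based, then also
\begin{equation}\label{eq:rep-new}
|\LD-\hat L|\le\sqrt{\frac{2\GH(2n\hat n)}{\hat n}}+\sqrt{\frac{2\GF(2n)}{n}}.
\end{equation}
\end{cor}

By~\eqref{eq:sauer}, the bound~\eqref{eq:rep-v} yields~\eqref{eq:claimed}, constants included, whenever $v\le1/(2n)$.
This condition is restrictive, as it asks that the average losses of two tasks differ only at the scale of sampling noise.
On observed tasks, \eqref{eq:rep-observed} gives the rate $\sqrt{\mathcal C(\mathcal H)/(n\hat n)+\mathcal C(\mathcal F)/n}$ unconditionally.
On unobserved tasks, \eqref{eq:rep-new} gives the rate $\sqrt{\mathcal C(\mathcal H)/\hat n}+\sqrt{\mathcal C(\mathcal F)/n}$.
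These two rates agree with those of~\cite{MPR}.
Since the base learner in Proposition~\ref{prop:lower} is feature-based, the first term of~\eqref{eq:rep-new} is optimal up to its logarithm.
The two-step part of~\cite[Cor.~4]{HD} states~\eqref{eq:rep-new} for all base learners and with $2\hat n$ in place of $2n\hat n$; we do not claim that form.

\section{Conclusions}

The meta-generalization error is linear in the membership signs.
As a result, the square-root bounds of Hellstr\"om and Durisi and the classical rates for observed and unobserved tasks all follow from one elementary inequality.
The coefficients of the linear form also show why a one-step analysis does not by itself improve the rate: a task sign can carry a weight of order $1/\hat n$, however many samples the task contains.
A natural next question is whether assumptions such as task diversity yield useful bounds on $v$.

\appendix

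\section{Proofs}\label{app:proofs}

Section~\ref{app:lemma} contains the only lemma that we need.
We prove the information-theoretic bounds in Section~\ref{app:bounds} and the results on representation learning in Section~\ref{app:expr}.

\subsection{A Useful Lemma}\label{app:lemma}

\begin{lem}[Linear forms in random signs]\label{lem:signs}
Let $B$ be uniform on $\{-1,1\}^r$, let $X$ be any random variable, and let $c\in\mathbb R^r$ be a bounded function of $X$. Then
\[
|\E\langle c,B\rangle|\le\sqrt{2\,\E\big[\|c\|^2\big]\,I(X;B)} .
\]
\end{lem}

\begin{proof}
A sign with mean $t\in[-1,1]$ has entropy
\[
\log2-\tfrac{1+t}2\log(1+t)-\tfrac{1-t}2\log(1-t)
=\log2-\sum_{q\ge1}\frac{t^{2q}}{2q(2q-1)}
\le\log2-\frac{t^2}2 .
\]
Let $m=\E[B\mid X]$. By subadditivity of entropy,
\[
I(X;B)\ge\sum_{s=1}^r\big(\log2-H(B_s\mid X)\big)\ge\tfrac12\,\E\big[\|m\|^2\big].
\]
Since $c$ is a function of $X$, we have $\E\langle c,B\rangle=\E\langle c,m\rangle$.
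The claim now follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proofs for Section~\ref{sec:bounds}}\label{app:bounds}

In the first two proofs, we fix $i$ and $j$ and omit them from $a$, $b$, $\mu$, $\delta$, $\Delta$, $\sigma$, and $\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We have
\[
b^{K_i}-a^{\hat S_i}=(a^{K_i}-a^{\hat S_i})+(b^{K_i}-a^{K_i})=\sigma\,(a^1-a^0)+\eps^{K_i}\,(2\delta^{K_i}).
\]
Each of the last two terms is a sign times a coefficient in $[-1,1]$.
Given $(Z,S^i_j)$, the sign $\sigma$ is uniform and its coefficient is a function of $a^i_j$.
Given $(Z,\hat S_i)$, the sign $\eps^{K_i}$ is uniform and its coefficient is a function of $\lambda^{i,K_i}_j$.
We apply Lemma~\ref{lem:signs} with $r=1$ under these two conditional laws, take expectations, and average over $i$ and $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $c=(\Delta,\delta^0,\delta^1)$ and $B=(\sigma,\eps^0,\eps^1)$.
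By~\eqref{eq:midpoint}, and since $\{K_i,\hat S_i\}=\{0,1\}$,
\[
b^{K_i}-a^{\hat S_i}=(\mu^{K_i}-\mu^{\hat S_i})+\eps^{K_i}\delta^{K_i}+\eps^{\hat S_i}\delta^{\hat S_i}=\langle c,B\rangle .
\]
This proves~\eqref{eq:linear}.
The identity is algebraic, so it holds for any four losses and any three bits.
Keeping the losses fixed and choosing each sign to match its coefficient shows that $\|c\|_1$ is a difference of two numbers in $[0,1]$.
Thus, $\|c\|\le\|c\|_1\le1$.
Given $Z$, the vector $B$ is uniform, and $c$ is a function of $\lambda^i_j$.
Lemma~\ref{lem:signs} therefore gives
\[
\big|\E\big[b^{K_i}-a^{\hat S_i}\,\big|\,Z\big]\big|\le\sqrt{2I^Z(\lambda^i_j;\hat S_i,S^i_j)} .
\]
Averaging over $Z$, $i$, and $j$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
Let $B$ consist of all $\hat n+2n\hat n$ signs.
By~\eqref{eq:linear}, $\LD-\hat L=\E\langle c,B\rangle$, where $\sigma_i$ has coefficient $\sum_j\Delta^i_j/(n\hat n)$ and $\eps^{i,k}_j$ has coefficient $\delta^{i,k}_j/(n\hat n)$.
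Since $|\delta^{i,k}_j|\le1/2$,
\[
\E\big[\|c\|^2\big]\le\frac v{\hat n}+\frac1{2n\hat n}=\frac{1+2nv}{2n\hat n}.
\]
We apply Lemma~\ref{lem:signs} with $X=(Z,\lambda)$.
As $Z$ and $B$ are independent, $I(X;B)=I(\lambda;\hat S,S\mid Z)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:expr}}\label{app:expr}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let the instance space be $\{0,1,\dots,d\}$.
Let $\mathcal H=\{h_u:u\in\{0,1\}^d\}$, where $h_u(0)=2$ and $h_u(x)=u_x$ for $x\ge1$.
Let $\mathcal F=\{f_0,f_1\}$, where $f_t(0)=0$, $f_t(1)=1$, and $f_t(2)=t$.
Then $N=3$, $d_N=d$, and $\dVC=1$.
The instance $0$ serves only to make $\dVC$ positive.

A task is a uniformly drawn pair $(x,y)\in\{1,\dots,d\}\times\{0,1\}$, and all its samples equal $(x,y)$.
The meta learner sets $U_x$ to the majority label among the observed tasks with instance $x$, with ties resolved as $0$.
The base learner always selects $f_0$.
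Both minimize the empirical risk, because $f_0\circ h_u$ and $f_1\circ h_u$ agree on $\{1,\dots,d\}$.
Since $W$ is a function of $U\in\{0,1\}^d$, we have $I(W;\hat S,S\mid Z)\le d\log2$.

The label of an unobserved task is a fair bit, independent of its instance and of $U$.
Hence, $\LD=1/2$.
Let $(x_i,y_i)$ be the observed tasks, and let $V_x=\sum_{i:x_i=x}(-1)^{y_i}$.
Among the observed tasks with instance $x$, the majority label is wrong for $(\#\{i:x_i=x\}-|V_x|)/2$ of them.
Summing over $x$, we get
\[
\LD-\hat L=\frac1{2\hat n}\sum_{x=1}^d\E|V_x| .
\]
Each $V_x$ is a sum of $\hat n$ independent symmetric variables in $\{-1,0,1\}$, each nonzero with probability $1/d$.
With $\rho=\hat n/d\ge1$, this gives $\E[V_x^2]=\rho$ and $\E[V_x^4]\le\rho+3\rho^2\le4\rho^2$.
By H\"older's inequality,
\[
\E|V_x|\ge\frac{\E[V_x^2]^{3/2}}{\E[V_x^4]^{1/2}}\ge\frac{\sqrt\rho}2 ,
\]
so $\LD-\hat L\ge\frac14\sqrt{d/\hat n}$.
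If $\hat n=1$, the single observed task is fitted exactly, and $\hat L=0$.
\end{proof}

\begin{rem}\label{rem:tail}
According to~\cite[Thm.~5]{HD}, with probability at least $1-\eta$, the absolute value of the error given $(Z,\hat S,S)$ is at most
\[
\sqrt{\frac{2\big(D(Q\|P)+\log(\sqrt{n\hat n}/\eta)\big)}{n\hat n-1}} .
\]
Here, $D$ is the KL divergence, $Q$ is the law of $\lambda$ given $(Z,\hat S,S)$, and $P$ is its law given $Z$.
In the example above, $\lambda$ is a function of $(Z,\hat S)$.
Thus, $Q$ is a point mass to which $P$ assigns probability at least $2^{-\hat n}$, and $D(Q\|P)\le\hat n\log2$.
The error lies in $[-1,1]$, so setting $\eta=1/n$ and taking expectations would give $\LD-\hat L\to0$ as $n\to\infty$.
This contradicts Proposition~\ref{prop:lower}.
The same choice of $\eta$ disproves the one-step part of~\cite[Cor.~6]{HD}.
\end{rem}

\begin{proof}[Proof of Corollary~\ref{cor:rep}]
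Given $Z$, the array $\lambda$ is determined by the values of $h_U$ on $4n\hat n$ instances, together with the values of each of the $2\hat n$ functions $f^{i,k}$ on the $2n$ resulting features of its task.
Hence,
\[
I(\lambda;\hat S,S\mid Z)\le H(\lambda\mid Z)\le\GH(4n\hat n)+2\hat n\GF(2n),
\]
and~\eqref{eq:rep-v} follows from Corollary~\ref{cor:full}.

For the remaining bounds, we use Lemma~\ref{lem:signs} with $X=c$.
If $\|c\|^2\le\kappa$ and $c$ takes at most $e^\Gamma$ values, then $I(c;B)\le\Gamma$, so that
\begin{equation}\label{eq:finite}
|\E\langle c,B\rangle|\le\sqrt{2\kappa\Gamma}.
\end{equation}
This is a form of Massart's finite class lemma~\cite{Massart}.
We apply it under three conditional laws and then take expectations.

First, $\bar L-\hat L=\E\langle c,B\rangle$, with $B_{ij}=\eps^{i,\hat S_i}_j$ and $c_{ij}=2\delta^{i,\hat S_i}_j/(n\hat n)$.
Given $(Z,\hat S)$, the vector $B$ is uniform.
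Counting as above, but over the observed tasks only, we may take $\kappa=1/(n\hat n)$ and $\Gamma=\GH(2n\hat n)+\hat n\GF(2n)$ in~\eqref{eq:finite}.
This proves~\eqref{eq:rep-observed}.

Second, $\tilde L-\hat L=\E\langle c,B\rangle$, with $B_i=\sigma_i$ and $c_i=\sum_j(a^{i,1}_j-a^{i,0}_j)/(n\hat n)$.
Given $(Z,S,R)$, the vector $B$ is uniform.
For a feature-based base learner, $c$ is then determined by the values of $h_U$ on the $2n\hat n$ training instances of all tasks.
We may take $\kappa=1/\hat n$ and $\Gamma=\GH(2n\hat n)$, which gives the first term of~\eqref{eq:rep-new}.

Third, $\LD-\tilde L=\E\langle c,B\rangle$, with $B_{ij}=\eps^{i,K_i}_j$ and $c_{ij}=2\delta^{i,K_i}_j/(n\hat n)$.
Given $(Z,\hat S,U)$, the vector $B$ is uniform, because the meta learner does not use the sample bits of unobserved tasks.
The representation is now fixed, so we may take $\kappa=1/(n\hat n)$ and $\Gamma=\hat n\GF(2n)$.
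This gives the second term of~\eqref{eq:rep-new}, and the triangle inequality completes the proof.
\end{proof}

\end{document}
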